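# False Alarms Are Learnable: A Transfer Theorem for Label Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observational audit compares a model's training labels with labels drawn from a proxy. Its known guarantee requires the proxy to be statistically close to the true label distribution, and certifies nothing when the features determine the label. We give these audits a computational foundation by proving a transfer theorem for label differential privacy (Label DP). With high probability, any score that an attack attains on the training labels of an $\epsilon$-Label DP run is also attained on fresh records by an explicit $\epsilon$-private local randomizer. The randomizer is built from the same training set, using numbers of fresh records and reruns that do not depend on its size. Hence every significant alarm reveals either a privacy violation or a predictor that beats the proxy. In particular, an attack with training error $\alpha$ yields a classifier with test error at most $\frac{1+e^\epsilon}{2}(\alpha+o(1))$. We prove that no observational auditor can improve this constant, and that retraining at prediction time is necessary for black-box reductions.

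## 1 Introduction

A privacy audit turns a successful attack into a lower bound on the privacy parameters of a training algorithm. Most audits obtain their baseline by randomizing the training data. Kalemaj, Melis, Boucher, Mironov and Mahloujifar (2025) proposed an audit that leaves training untouched. The attacker is shown either a true training label or one sampled from a proxy model, and must say which it is. Their guarantee depends on a bound $\tau$ on the total variation distance between the proxy and the true label distribution.

This distance is usually unknown. The authors suggest replacing it by the advantage of a resource-bounded distinguisher, and recommend $\tau=0$ when the proxy is the best model available. Their experiments on real data rely on this suggestion, for which no proof is given. Some computational argument is indispensable. When the label is a function of the features, as is nearly true in image classification, no audit that is valid for all mechanisms can certify any leakage (Section 4).

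The same gap affects the meaning of Label DP. Known bounds on label inference compare the attacker with the Bayes classifier, which is perfect on deterministic labels. One would like to compare the attacker with a classifier that can actually be trained. For record-level DP, the transfer theorems of adaptive data analysis do this, because the released model generalizes. Under Label DP the released model need not generalize at all.

**Approach and main results.** We show that an object derived from the training algorithm does generalize. To process a new point, we plant it in the training set with each candidate label, rerun training and the attack, and record how the attack treats it. We favor reruns that score as well as the observed run on other records, whose labels we know. Label DP forces the outcome to be dominated by a private channel on the single planted label. In summary, we:

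- Prove a high-probability transfer theorem for Label DP, for every distribution, mechanism and attack, with no loss in $\epsilon$ (Theorem 5).
- Prove that the observational game is sound for $(\epsilon,\delta)$-Label DP under computational indistinguishability, and under near-optimality of the proxy's log-loss (Theorem 6). Being as accurate as the target model is not enough (Proposition 4).
- Determine the exact rates at which attack success converts into test accuracy and log-loss (Theorems 7 and 8). The first rate gives an audit that needs no proxy.
- Show that no observational auditor improves on that audit's threshold, and that the retraining in our reduction cannot be amortized away (Theorem 9 and Proposition 10).

## 2 Background and prior work

Label DP protects labels and treats features as public (Chaudhuri and Hsu, 2011; Ghazi et al., 2021). Wu et al. (2023) bound the advantage of label inference over the Bayes classifier. Busa-Fekete et al. (2024) measure reconstruction advantage relative to the true conditional distribution. Our baseline is instead a learner with essentially the audited data.

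One-run audits randomize the inclusion of records (Steinke et al., 2023; Mahloujifar et al., 2025). Among audits without intervention, Kazmi et al. (2024) use generated non-members. Cebere et al. (2026) obtain valid bounds from exact or conservative propensity scores. Even et al. (2026) use overlap and algorithmic stability, and Yang et al. (2026) transport the scores of shifted non-members. These works concern membership. Non-members, even perfectly matched ones, do not suffice for Label DP (Theorem 9).

Transfer theorems for record-level DP are due to Dwork et al. (2015), Bassily et al. (2016) and Jung et al. (2020). They use stability in the entire record. We assume no stability in the features.

Two standard arguments give weaker forms of our conclusion. A hybrid over all $n$ labels converts a false alarm into a distinguisher, but divides its advantage by $n$. Regularity and pseudoentropy theorems (Trevisan et al., 2009; Vadhan and Zheng, 2012; Dwork et al., 2021) can avoid that loss. Applied to the whole training set, however, they call for nonuniform advice or polynomially many more samples. It is rarely plausible that a proxy cannot be improved with so much more data.

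Our proof adapts several known ideas. Trying each candidate label is the device of full conformal prediction (Vovk et al., 2005). Soft conditioning on the success of other instances comes from direct product theorems (Bellare et al., 1997; Raz, 1998; Impagliazzo et al., 2009). The pair of forward and backward martingales follows Aden-Ali et al. (2023); see also Dughmi et al. (2025). Those two works start from a leave-one-out guarantee that holds on every sample. We start from a single observed run, and must also preserve its privacy parameter.

## 3 Preliminaries

A record $z=(x,y)\in\mathcal X\times\mathcal Y$ has a public part $x$ and a label $y$. Unless stated otherwise, $|\mathcal Y|=k$ is finite. The training set $D=((X_i,Y_i))_{i\le n}$ is drawn i.i.d. from an arbitrary distribution $\mathcal D$, and $(X,Y)$ denotes a fresh draw. We write $\sigma=e^\epsilon/(1+e^\epsilon)$ and $v_+=\max\{v,0\}$.

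**Definition 1 (Label DP).** A mechanism $M$ is $(\epsilon,\delta)$-Label DP if
$$\Pr[M(D)\in E]\le e^\epsilon\Pr[M(D')\in E]+\delta$$
for all events $E$ and all datasets $D,D'$ that differ in one label.

The same inequality then holds for expectations of $[0,1]$-valued functions. The two-sided simulation-based notion used by Kalemaj et al. implies Definition 1 with parameters $(2\epsilon,(1+e^\epsilon)\delta)$.

**Definition 2 (Pipeline and training score).** A pipeline $\Pi$ is a randomized map from datasets to reports $(A_1,\dots,A_n)\in\mathcal A^n$, where $\mathcal A$ is finite. For a score function $s\colon\mathcal X\times\mathcal Y\times\mathcal A\to[0,1]$, the training score of a run is
$$S=\frac1n\sum_{i=1}^n s(X_i,Y_i,A_i).$$

Our pipelines consist of a mechanism followed by an attack that sees its output and all public parts. They inherit Label DP by post-processing.

**Definition 3 (Private channel).** An $\epsilon$-channel is a family $W=(W_y)_{y\in\mathcal Y}$ of distributions on $\mathcal A$ such that $W_y(a)\le e^\epsilon W_{y'}(a)$ for all $y,y',a$. Its value on $(x,y)$ is
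$$g_{x,W}(y)=\sum_a W_y(a)\,s(x,y,a).$$

**The observational game.** Fix a proxy $q(\cdot\mid x)$. In the game of Kalemaj et al., the challenger draws independent uniform bits $b_i$ and labels $Y_i^1\sim q(\cdot\mid X_i)$. It sets $\tilde Y_i=Y_i$ if $b_i=0$, and $\tilde Y_i=Y_i^1$ otherwise. The attacker sees $M(D)$ and all pairs $(X_i,\tilde Y_i)$, and for each $i$ guesses $b_i$ or abstains. With $n_+$ correct and $n_-$ incorrect guesses, its *excess* at level $\epsilon$ is
$$\Gamma=\frac{n_+-e^\epsilon n_-}{(1+e^\epsilon)\,n}.$$
An exact proxy and $(\epsilon,0)$-Label DP give $\mathbb E\,\Gamma\le0$. A significantly positive excess is an *alarm*.

When $q$ is positive, the *gain* of a probabilistic predictor $h$ is its improvement in log-loss,
$$\Delta(h)=\mathbb E\ln\frac{h(Y\mid X)}{q(Y\mid X)}.$$
Expectations over a fresh record include any coins used at prediction time.

## 4 Statistical versus computational assumptions

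**Deterministic labels.** Suppose that $Y=f(X)$. Given any $M$, consider the mechanism that discards the labels, recomputes them with $f$, and runs $M$. It is $(0,0)$-Label DP, and on sampled data it behaves exactly like $M$. An audit that is valid for all mechanisms therefore certifies nothing, even if $\tau$ is known.

Taking $M$ to be a lookup table also shows why the usual transfer theorem fails. A perfectly label-private model can be correct on its training set and useless elsewhere. Such a mechanism knows more about the labels than its output suggests, and our reduction must extract that knowledge.

**Accurate proxies.** False alarms also occur without any built-in knowledge.

**Proposition 4.** For all $\epsilon,K>0$ there are a random data distribution, a proxy trained on $n$ independent records, and an attack with the following properties.

1. The proxy has the least expected log-loss among all predictors trained on $n$ records.
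2. The mechanism is randomized response with parameter $\epsilon$.
3. As $n\to\infty$, the fractions $n_+/n$ and $n_-/n$ converge in probability to positive constants whose ratio exceeds $K$.

An audit with $\tau=0$ can thus overstate $\epsilon$ by any amount, although the proxy is at least as accurate as the target. In the example, the two models have learned different parts of the distribution. The relevant question is whether the *audited training set* can be used to improve the proxy.

## 5 The transfer theorem

Fix an accuracy $\eta\in(0,\frac12]$ and a failure probability $\gamma\in(0,\frac12]$. Set
$$\xi=\frac\eta{20},\qquad \beta=\frac{\gamma\xi}4,\qquad m=\left\lceil\frac{\ln(1/\beta)}{\xi^2}\right\rceil,\qquad R=\left\lceil\frac{27\ln(6k/\xi)}{\beta\xi^2}\right\rceil.\tag{1}$$
None of these depends on $n$, the feature space or the model.

We will designate $m$ positions of $D$ as *slots*. To *run a block* of $m$ records, place them in the slots, keep the rest of $D$, run $\Pi$, and let $s_1,\dots,s_m$ be the scores in the slots. For a threshold $t\in[0,1]$, define the weight
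$$\omega(v)=\exp\big(-\xi\,(mt-v)_+\big).$$

A *pool* $P$ is a list of at least $m$ records. All sampling from a pool is uniform, ordered and without replacement of indices. Let
$$\pi(P)=\mathbb E\,\omega(s_1+\dots+s_m)$$
for a block sampled from $P$. To *plant* a record $z$, put it in a uniform slot $\iota$ and fill the other slots from $P$. With $A$ denoting the report in slot $\iota$, define
$$\mu_{P,z}(a)=\mathbb E\Big[\omega\Big(\sum_{i\ne\iota}s_i\Big)\mathbf 1\{A=a\}\Big],$$
$$U_P(z)=\sum_a\mu_{P,z}(a)\,s(z,a),\qquad V_P(z)=\sum_a\mu_{P,z}(a)\,(1-s(z,a)),$$
$$G_P(z)=\left(\min\left\{\frac{U_P(z)}{\pi(P)},\ 1-\frac{V_P(z)}{\pi(P)}\right\}\right)_+\in[0,1].\tag{2}$$
These quantities do not depend on the order of $P$.

> **Algorithm 1: Extracting a local randomizer**
>
> **Input:** training set $D$, observed score $S$, $2m$ fresh records, oracle access to $\Pi$.
>
> *Setup*
> 1. Choose the $m$ slots uniformly. Let $Z_1,\dots,Z_m$ be their records, in order, and let $Z_{m+1},\dots,Z_{3m}$ be the fresh records. Put $P_j=(Z_1,\dots,Z_j)$.
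> 2. Set $t=\xi\,(\lfloor S/\xi\rfloor-1)_+$.
>
> *On query $x$*
>
> 3. Draw $j$ uniformly from $\{2m,\dots,3m-1\}$.
> 4. Estimate $\pi(P_j)$ from $R$ runs. For each $y$, estimate $U_{P_j}(x,y)$ and $V_{P_j}(x,y)$ from $R$ runs. Substitute the estimates in (2) to obtain $\widehat G(y)$.
> 5. By linear programming, return an $\epsilon$-channel $W^x$ that maximizes $\min_y\{g_{x,W}(y)-\widehat G(y)\}$.

The algorithm never sees the label of the query. Its output is always an exact $\epsilon$-channel.

**Theorem 5 (Transfer theorem for Label DP).** Let $n\ge m$, and let $\Pi$ be $(\epsilon,\delta)$-Label DP with $k\delta\le\gamma\eta^2/1600$. For every $\mathcal D$, with probability at least $1-\gamma$ over $D$, the observed run and the setup of Algorithm 1,
$$S\le\mathbb E\,g_{X,W^X}(Y)+\eta.$$
The algorithm uses $O(\eta^{-2}\log\frac1{\gamma\eta})$ fresh records and $(k+1)R$ runs of $\Pi$ per query.

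Conversely, applying $W^x$ to every record of a new dataset is an $(\epsilon,0)$-Label DP pipeline with expected score $\mathbb E\,g_{X,W^X}(Y)$. So attacks on label-private training can achieve, up to $\eta$, just what is achievable by learning followed by a local randomization of the label.

**Why the weights are needed.** Planting without weights matches the *expected* training score, by symmetry. An audit, however, must control the upper tail of one run. A mechanism with built-in labels could reveal them only when a hash of all features is divisible by ten. Planting a point then resets the hash. Such instability also defeats training-conditional guarantees for full conformal prediction (Bian and Barber, 2023). The weights recover the behavior of the observed run.

**Why $\epsilon$ is preserved.** The chance of a high-weight run can depend on the planted label. Normalizing separately for each label could therefore double $\epsilon$. Equation (2) uses one normalizer for all labels. Its minimum treats missing mass as failure, and removes surplus mass from the successes. On genuine records the total mass is nearly correct, so this costs little.

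The proof is in Appendix A.

## 6 Auditing Label DP

The auditor does not have to run Algorithm 1. It is the reduction in a security proof, showing that a false alarm would contradict an assumption about learning. Proofs for this section are in Appendices B and C.

### 6.1 Soundness of the observational game

**Theorem 6 (False alarms improve the proxy).** Let $n\ge m$, let $\mathcal Y$ be arbitrary, and let $M$ be $(\epsilon,\delta)$-Label DP with $\delta\le\gamma\eta^2/1600$. Fix any proxy and attack. From the game's data and $2m$ fresh records one can build a randomized test $T\colon\mathcal X\times\mathcal Y\to[0,1]$ such that, with probability at least $1-\gamma$,
$$\mathbb E\,T(X,Y)-\mathbb E\,T(X,Y^1)\ge\Gamma-\eta,\qquad Y^1\sim q(\cdot\mid X).$$
An evaluation of $T$ uses $2R$ runs of the mechanism and attack, with $k=1$ in (1). On the same event, if $\mathcal Y$ is finite and $q$ is positive, one evaluation per label gives a predictor $h$ with
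$$\Delta(h)\ge2(\Gamma-\eta)_+^2.$$

Suppose that no learner with these resources finds a test of advantage above $\tau$, except with probability $\gamma'$. Then
$$\Pr\big[n_+>e^\epsilon n_-+(1+e^\epsilon)(\tau+\eta)\,n\big]\le\gamma+\gamma'.\tag{3}$$
This is a computational version of the guarantee of Kalemaj et al. It places no bound on the total variation distance and allows deterministic labels. If the assumption is instead that no such learner gains more than $\Delta$ in log-loss, then (3) holds with $\tau=\sqrt{\Delta/2}$.

For incremental learning, condition on the past. The proxy may then be an earlier checkpoint, and only the current batch and the fresh records need to be identically distributed.

### 6.2 An audit without a proxy

Let the attack guess every training label from the features and the released model. Write $\alpha$ for its fraction of errors.

**Theorem 7 (Attack error and test error).** Under the hypotheses of Theorem 5, with probability at least $1-\gamma$, Algorithm 1 yields a randomized classifier whose test error is at most
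$$\frac{1+e^\epsilon}2\,(\alpha+\eta).$$

Suppose that no learner with these resources attains test error below $e_*$, except with probability $\gamma'$. Then
$$\widehat\epsilon=\ln\max\left\{1,\ \frac{2e_*}{\alpha+\eta}-1\right\}\tag{4}$$
is a lower confidence bound for $\epsilon$ at level $1-\gamma-\gamma'$. Read in the other direction, the theorem is a privacy guarantee for deterministic labels: the attack must err on at least a fraction $2e_*/(1+e^\epsilon)-\eta$ of the training set.

### 6.3 General scores

For $\theta\ge0$, define
$$\Psi_\theta(x)=\max_W\ \ln\sum_y q(y\mid x)\,e^{\theta g_{x,W}(y)},$$
where $W$ ranges over $\epsilon$-channels. This quantity depends only on the proxy, the score and $\epsilon$.

**Theorem 8 (Attack score and log-loss).** Let $q$ be positive, and put $h_\theta(y\mid x)\propto q(y\mid x)\,e^{\theta g_{x,W^x}(y)}$. On the event of Theorem 5, for all $\theta\ge0$,
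$$\Delta(h_\theta)\ge\theta(S-\eta)-\mathbb E\,\Psi_\theta(X).$$
The rate is exact. For every feature distribution, $q$, $s$ and $\theta$, there are a label distribution and an $(\epsilon,0)$-Label DP pipeline for which the largest gain of any predictor equals $\theta\,\mathbb E S-\mathbb E\,\Psi_\theta(X)$.

### 6.4 Limits

**Theorem 9 (No observational auditor improves (4)).** Let $0<\alpha\le e_*\le\frac12$, $\epsilon=\ln(2e_*/\alpha-1)$ and $\zeta>0$. Consider an auditor that sees $D$, the mechanism's output and $N$ further records. Suppose that its lower bound is valid at level $1-\gamma$ whenever the Bayes error is at least $e_*-\zeta$.

Let the features be uniform on a sufficiently large finite set, let the labels be independent uniform bits, and let the mechanism flip each label with probability $\alpha$. Then the auditor reports a bound above $\epsilon$ with probability at most $\gamma+\zeta$.

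On this instance (4) converges to $\epsilon$ as $n\to\infty$ and $\eta\to0$. It thus matches auditors that make the stronger, information-theoretic assumption. The case $e_*=\alpha$ shows that some assumption is necessary, however much held-out data is available.

**Proposition 10 (Retraining is necessary).** Let $\epsilon>0$, $\gamma\le\frac18$ and $(1+e^\epsilon)\eta\le\frac15$. Consider a learner that has only oracle access to the pipeline and meets the guarantee of Theorem 7 for all distributions and $(\epsilon,0)$-Label DP pipelines. In the worst case, it needs
$$\Omega\left(\frac{N}{\gamma\,\big(\log(1/\gamma)+(1+1/\epsilon)\log(n+1)\big)}\right)$$
runs to classify $N$ fresh points, even if it receives them together.

## 7 Discussion

An alarm in an observational audit has a precise meaning that requires no knowledge of the label distribution. Except with small probability, either the mechanism violates Label DP, or the audited data and code contain a better predictor than the proxy. Ruling out the second possibility is an assumption about learning, which can be refuted by exhibiting the predictor.

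That assumption cannot be dropped. For black-box arguments it must also cover predictors that retrain on their query, so it is stronger than optimality among ordinary models.

Our bounds have unoptimized constants and an additive slack $\eta$. They are informative for large datasets and attacks that guess on a non-negligible fraction of records. General trade-off functions are handled only through their $(\epsilon,\delta)$ guarantees. We do not know whether the fresh records can be eliminated.

## References

- Aden-Ali, Cherapanamjeri, Shetty, Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS 2023.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman. Algorithmic stability for adaptive data analysis. STOC 2016.
- Bellare, Impagliazzo, Naor. Does parallel repetition lower the error in computationally sound protocols? FOCS 1997.
- Bian, Barber. Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, 2023.
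- Busa-Fekete, Dick, Gentile, Muñoz Medina, Smith, Swanberg. Auditing privacy mechanisms via label inference attacks. NeurIPS 2024.
- Cebere, Even, Bleistein, Bellet. Privacy auditing with zero (0) training run. arXiv:2605.14591, 2026.
- Chaudhuri, Hsu. Sample complexity bounds for differentially private learning. COLT 2011.
- Dughmi, Kalayci, York. Is transductive learning equivalent to PAC learning? ALT 2025.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth. Preserving statistical validity in adaptive data analysis. STOC 2015.
- Dwork, Kim, Reingold, Rothblum, Yona. Outcome indistinguishability. STOC 2021.
- Even, Berenfeld, Bleistein, Cebere, Josse, Bellet. Causal evaluation of membership inference attacks. arXiv:2602.02819, 2026.
- Ghazi, Golowich, Kumar, Manurangsi, Zhang. Deep learning with label differential privacy. NeurIPS 2021.
- Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
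- Impagliazzo, Jaiswal, Kabanets. Chernoff-type direct product theorems. *Journal of Cryptology*, 2009.
- Jung, Ligett, Neel, Roth, Sharifi-Malvajerdi, Shenfeld. A new analysis of differential privacy's generalization guarantees. ITCS 2020.
- Kalemaj, Melis, Boucher, Mironov, Mahloujifar. Observational auditing of label privacy. arXiv:2511.14084, 2025.
- Kazmi et al. PANORAMIA: Privacy auditing of machine learning models without retraining. NeurIPS 2024.
- Mahloujifar, Melis, Chaudhuri. Auditing $f$-differential privacy in one run. ICML 2025.
- Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.
- Steinke, Nasr, Jagielski. Privacy auditing with one (1) training run. NeurIPS 2023.
- Trevisan, Tulsiani, Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. CCC 2009.
- Vadhan, Zheng. Characterizing pseudoentropy and simplifying pseudorandom generator constructions. STOC 2012.
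- Vovk, Gammerman, Shafer. *Algorithmic Learning in a Random World*. Springer, 2005.
- Wu, Zhou, Weinberger, Guo. Does label differential privacy prevent label inference attacks? AISTATS 2023.
- Yang, Pradhan, Chen, Kaski, Honkela. Shift-aware score transport for privacy auditing without retraining. arXiv:2610.31549, 2026.

## Appendix A. Proof of the transfer theorem

Write $L=\ln(1/\beta)$, so that $L\le m\xi^2$. We use three standard facts.

- **Hoeffding (1963).** If $K$ is a sum of $m$ draws, with or without replacement, from numbers in $[0,1]$, then $\mathbb E\,e^{\theta(K-\mathbb EK)}\le e^{m\theta^2/8}$ for all real $\theta$.
- **Azuma–Hoeffding.** If $m$ martingale differences each lie conditionally in an interval of length one, their average exceeds $\xi$ with probability at most $e^{-2m\xi^2}\le\beta$.
- **Change of measure.** For distributions $\nu,\nu_0$ and bounded $F$, we have $\mathbb E_\nu F\le\mathrm{KL}(\nu\|\nu_0)+\ln\mathbb E_{\nu_0}e^F$.

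Lemmas 11–13 use no privacy. Lemmas 11 and 12 hold for arbitrary label spaces.

**Lemma 11 (Leaving one record out).** Fix the slots, the rest of $D$, and $t$. Let $Q=(z_1,\dots,z_N)$ be a pool with $N\ge2m$ and $\pi(Q)\ge\beta$. Let $Q_{-r}$ omit its $r$-th record. Then
$$\frac1N\sum_{r=1}^N G_{Q_{-r}}(z_r)\ge t-8\xi.$$

*Proof.* Let $\nu_0$ be the joint law of a block sampled from $Q$ and its run. Write $B$ for the block's set of indices and $v$ for its total score. Let $\nu$ have density $\omega(v)/\pi(Q)$ with respect to $\nu_0$. Then
$$0\le\mathrm{KL}(\nu\|\nu_0)=\ln\frac1{\pi(Q)}-\xi\,\mathbb E_\nu(mt-v)_+.$$
Consequently,
$$\mathrm{KL}(\nu\|\nu_0)\le L\qquad\text{and}\qquad \mathbb E_\nu\,v\ge mt-L/\xi\ge m(t-\xi).\tag{5}$$

Put $p=m/N\le\frac12$, $p_r=\nu(r\in B)$ and $d_r=|p_r/p-1|$. We first show that reweighting barely changes the inclusion probabilities on average. Let $H=\{r:p_r>p\}$ and $K=|B\cap H|$. Hoeffding's bound and change of measure give
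$$\mathbb E_\nu K-\mathbb E_{\nu_0}K\le\inf_{\theta>0}\Big(\frac L\theta+\frac{m\theta}8\Big)=\sqrt{mL/2}.$$
Since $\sum_r(p_r-p)=0$,
$$\bar d:=\frac1N\sum_r d_r=\frac2m\big(\mathbb E_\nu K-\mathbb E_{\nu_0}K\big)\le\sqrt2\,\xi.\tag{6}$$

Let $c_r\in[0,1]$ be the mean score of record $r$ under $\nu$, given $r\in B$. Under $\nu_0$, conditioning on $r\in B$ gives the experiment that plants $z_r$ using the pool $Q_{-r}$. Conditioning on $r\notin B$ gives a block from $Q_{-r}$. Therefore
$$\rho_r:=\frac{\mathbb E_{\nu_0}[\omega(v)\mid r\in B]}{\pi(Q_{-r})}=\frac{p_r(1-p)}{p(1-p_r)},\qquad |\rho_r-1|=\frac{d_r}{1-p_r}.$$
Deleting one score from $v$ multiplies the weight by a factor in $[e^{-\xi},1]$. Hence
$$\frac{U_{Q_{-r}}(z_r)}{\pi(Q_{-r})}\ge e^{-\xi}\rho_rc_r,\qquad \frac{V_{Q_{-r}}(z_r)}{\pi(Q_{-r})}\le\rho_r(1-c_r),$$
and so $G_{Q_{-r}}(z_r)\ge c_r-|\rho_r-1|-\xi$.

If $d_r\le\frac13$, then $p_r\le\frac23$ and $|\rho_r-1|\le3d_r$. If $d_r>\frac13$, then $c_r-3d_r<0$. In both cases,
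$$G_{Q_{-r}}(z_r)\ge c_r-3d_r-\xi.$$
Finally,
$$\frac1N\sum_r c_r\ge\frac1N\sum_r\frac{p_r}p\,c_r-\bar d=\frac{\mathbb E_\nu\,v}m-\bar d.$$
By (5) and (6), the average in the lemma is at least $t-2\xi-4\sqrt2\,\xi\ge t-8\xi$. ∎

**Lemma 12 (From one run to fresh records).** With probability at least $1-\gamma$, the setup of Algorithm 1 satisfies $\pi(P_j)\ge\beta$ for all $2m\le j\le3m$, and
$$\frac1m\sum_{j=2m}^{3m-1}\mathbb E_{Z\sim\mathcal D}\,G_{P_j}(Z)\ge S-12\xi.$$

*Proof.* Let $v_0$ be the total score in the slots during the observed run. The slots are independent of that run, so $v_0/m\ge S-\xi$ except with probability $\beta$. In that case the chosen threshold satisfies $v_0\ge mt$. It always satisfies $S\le t+2\xi$.

Now fix a deterministic $t\in\{0,\xi,2\xi,\dots\}\cap[0,1]$. Condition on the slots and the records outside them. The records $Z_1,\dots,Z_{3m}$ remain i.i.d. Let $\mathcal G_j$ be generated by the unordered collection $Z_1,\dots,Z_j$ together with $Z_{j+1},\dots,Z_{3m}$. These $\sigma$-fields decrease with $j$, and exchangeability gives
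$$\mathbb E[\omega(v_0)\mid\mathcal G_j]=\pi(P_j)\qquad(2m\le j\le3m).$$

Let $J$ be the largest $j$ in this range with $\pi(P_j)<\beta$, if one exists. Then $\{J=j\}\in\mathcal G_j$. Since $\omega(v_0)=1$ when $v_0\ge mt$,
$$\Pr[v_0\ge mt\text{ and }J\text{ exists}]\le\sum_j\mathbb E\big[\pi(P_j)\mathbf 1\{J=j\}\big]\le\beta.\tag{7}$$

For $2m<j\le3m$, put $F_j=G_{P_{j-1}}(Z_j)\in[0,1]$. This variable is $\mathcal G_{j-1}$-measurable. Its conditional mean $\ell_j=\mathbb E[F_j\mid\mathcal G_j]$ is the leave-one-out average of Lemma 11 for the pool $P_j$. Azuma's inequality, applied in decreasing order of $j$, shows that except with probability $\beta$,
$$\frac1m\sum_jF_j\ge\frac1m\sum_j\ell_j-\xi.\tag{8}$$
We also have $\mathbb E[F_j\mid Z_1,\dots,Z_{j-1}]=\mathbb E_ZG_{P_{j-1}}(Z)$. Applied in increasing order, the same inequality shows that except with probability $\beta$,
$$\frac1m\sum_j\mathbb E_ZG_{P_{j-1}}(Z)\ge\frac1m\sum_jF_j-\xi.\tag{9}$$

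There are at most $1+1/\xi$ thresholds. The total failure probability is therefore at most $\beta+3\beta(1+1/\xi)\le4\beta/\xi=\gamma$.

Outside these failures, the chosen threshold has $\pi(P_j)\ge\beta$ for all $j$, by (7). Lemma 11 gives $\ell_j\ge t-8\xi$. By (8) and (9), the desired average is at least $t-10\xi\ge S-12\xi$. ∎

**Lemma 13 (Estimation).** Suppose that $\pi(P)\ge\beta$. For any $k$ records $z_1,\dots,z_k$, the estimates of Step 4 satisfy
$$\mathbb E\max_i|\widehat G(z_i)-G_P(z_i)|\le2\xi.$$

*Proof.* Write $\pi=\pi(P)$. Each of the $2k+1$ estimates is an average $\widehat a$ of $R$ i.i.d. variables in $[0,1]$, with some mean $a$. Bernstein's inequality gives
$$\Pr\Big[|\widehat a-a|>\tfrac\xi3\max\{a,\pi\}\Big]\le2e^{-R\beta\xi^2/27}\le\frac\xi{3k}.$$
With probability at least $1-\xi$, none of these deviations occurs. Assume so.

If $a\le\pi$, then $|\widehat a/\widehat\pi-a/\pi|\le(2\xi/3)/(1-\xi/3)\le\xi$. If $a>\pi$, then $\widehat a/\widehat\pi\ge(1-\xi/3)/(1+\xi/3)\ge1-\xi$. In both cases $\min\{1,a/\pi\}$ is estimated within $\xi$. Since
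$$G_P=\min\big\{\min\{1,U_P/\pi\},\ 1-\min\{1,V_P/\pi\}\big\},$$
so is $G_P$. On the remaining event the error is at most one. ∎

Privacy enters only through the next lemma.

**Lemma 14 (Normalizing without privacy loss).** Let $\mu_1,\dots,\mu_k$ be nonnegative finite measures on $\mathcal A$ with $\mu_y(E)\le e^\epsilon\mu_{y'}(E)+\delta'$ for all $y,y',E$. There is an $\epsilon$-channel $W$ such that, for all $y$ and all $\phi\colon\mathcal A\to[0,1]$,
$$W_y(\phi)\ge\big(\min\{\mu_y(\phi),\ 1-\mu_y(1-\phi)\}\big)_+-(k-1)\delta'.$$
Here $\mu(\phi)=\sum_a\mu(a)\phi(a)$.

*Proof.* Define pointwise $\lambda=\min_y\mu_y$ and $\mu'_y=\min\{\mu_y,e^\epsilon\lambda\}$. Then $\lambda\le\mu'_y\le e^\epsilon\lambda$. Moreover,
$$0\le\mu_y-\mu'_y\le\sum_{y'\ne y}(\mu_y-e^\epsilon\mu_{y'})_+,$$
and the right side has total mass at most $(k-1)\delta'$.

We construct a channel with either $W_y\ge\mu'_y$ or $W_y\le\mu'_y$ for each $y$. Let $\Lambda$ be the total mass of $\lambda$.

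- If $\Lambda=0$, every $\mu'_y$ vanishes and any channel works.
- If $\Lambda>1$, take $W_y=\lambda/\Lambda\le\mu'_y$.
- If $0<e^\epsilon\Lambda<1$, take $W_y=\lambda/\Lambda\ge\mu'_y$.
- If $\Lambda\le1\le e^\epsilon\Lambda$, move $\mu'_y$ linearly towards $\lambda$ or $e^\epsilon\lambda$ until its mass is one. All the results lie between $\lambda$ and $e^\epsilon\lambda$.

Each case gives an $\epsilon$-channel. If $W_y\ge\mu'_y$, then $W_y(\phi)\ge\mu_y(\phi)-(k-1)\delta'$. If $W_y\le\mu'_y$, then $1-W_y(\phi)\le\mu_y(1-\phi)$. Also $W_y(\phi)\ge0$. ∎

**Proof of Theorem 5.** Condition on a setup satisfying Lemma 12, and fix $x$ and $j$.

Fix also the planted slot and the other records of the block. The weight $\omega(\sum_{i\ne\iota}s_i)$ is a function of the pipeline's output and those other records. It does not use the planted label. Apply Label DP to this weight times $\mathbf 1\{A\in E\}$, and average over the slot and the other records. This gives
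$$\mu_{P_j,(x,y)}(E)\le e^\epsilon\mu_{P_j,(x,y')}(E)+\delta.\tag{10}$$

Divide by $\pi(P_j)\ge\beta$. Our hypothesis on $\delta$ says that $k\delta/\beta\le\xi$. Lemma 14 therefore supplies a channel $W$ with
$$g_{x,W}(y)\ge G_{P_j}(x,y)-\xi\qquad\text{for all }y.$$

Let $\mathrm{err}=\max_y|\widehat G(y)-G_{P_j}(x,y)|$. The channel $W$ has objective value at least $-\xi-\mathrm{err}$ in Step 5. Hence the optimizer satisfies
$$g_{x,W^x}(y)\ge G_{P_j}(x,y)-\xi-2\,\mathrm{err}\qquad\text{for all }y.$$
Take expectations over the estimates, $j$ and a fresh record. Lemmas 12 and 13 give
$$\mathbb E\,g_{X,W^X}(Y)\ge S-12\xi-\xi-4\xi\ge S-\eta.\qquad∎$$

## Appendix B. Proofs of the auditing guarantees

**Proof of Theorem 6.** We express the game as a pipeline on extended records. The $i$-th extended record has public part $(X_i,\tilde Y_i)$ and label $(Y_i,b_i)$. These records are i.i.d., and fresh ones can be generated from fresh records of $\mathcal D$.

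The pipeline runs $M$ on the pairs $(X_i,Y_i)$ and gives its output and the public parts to the attacker. It reports the attacker's guesses, and it is $(\epsilon,\delta)$-Label DP. Score a correct guess as $1$, an incorrect guess as $0$, and an abstention as $\sigma$. Then $S=\sigma+\Gamma$.

Perform the setup of Algorithm 1 and condition on the event of Lemma 12. To evaluate $T(x,y)$:

1. Draw a uniform bit $b$ and a label $y^1\sim q(\cdot\mid x)$.
2. Form the extended record $z$ as in the game.
3. Draw $j$ as in Step 3, and output the estimate of $G_{P_j}(z)$.

Lemmas 12 and 13 give $\mathbb E\,T(X,Y)\ge S-14\xi$.

Now suppose that the input label is drawn from $q(\cdot\mid x)$. Then $z$ has the following law. Draw $u,y\sim q(\cdot\mid x)$ independently, and choose uniformly between
$$z_0=((x,u),(u,0))\qquad\text{and}\qquad z_1=((x,u),(y,1)).$$
These two records have the same public part, so (10) applies to them. Lemma 14, for two labels, gives an $\epsilon$-channel $(W_0,W_1)$ whose values $g_0,g_1$ satisfy $G_{P_j}(z_b)\le g_b+\xi$.

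For this channel and a uniform $b$, the probabilities of a correct and an incorrect guess are
$$p_+=\tfrac12\big(W_0(0)+W_1(1)\big)\qquad\text{and}\qquad p_-=\tfrac12\big(W_1(0)+W_0(1)\big).$$
Thus $p_+\le e^\epsilon p_-$, and
$$\tfrac12(g_0+g_1)=\sigma+(1-\sigma)p_+-\sigma p_-\le\sigma.$$
Including the estimation error, $\mathbb E\,T(X,Y^1)\le\sigma+3\xi$. The advantage of $T$ is at least $\Gamma-17\xi\ge\Gamma-\eta$.

For the predictor, evaluate $T(x,y)$ once for each $y$, and set
$$h(y\mid x)\propto q(y\mid x)\,e^{\theta T(x,y)},\qquad\theta=4(\Gamma-\eta)_+.$$
For each realization of these values, Hoeffding's bound gives
$$\ln\sum_yq(y\mid x)\,e^{\theta T(x,y)}\le\theta\sum_yq(y\mid x)\,T(x,y)+\frac{\theta^2}8.$$
Hence $\Delta(h)\ge\theta(\Gamma-\eta)-\theta^2/8=2(\Gamma-\eta)_+^2$. ∎

**Proof of Theorem 7.** Take $\mathcal A=\mathcal Y$ and $s(x,y,a)=\mathbf 1\{a=y\}$, so that $S=1-\alpha$. Fix an $\epsilon$-channel $W$, and write $g(y)=W_y(y)$ and $c=(1+e^\epsilon)/2$. We claim that
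$$\sum_y\big(1-c\,(1-g(y))\big)_+\le1.\tag{11}$$

Let $J$ index the positive terms, and let $j=|J|$. The claim is immediate if $j\le1$. Otherwise, for each $y\in J$,
$$1\ge\sum_{y'\in J}W_y(y')\ge g(y)+e^{-\epsilon}\sum_{y'\in J\setminus\{y\}}g(y').$$
Summing over $y\in J$ gives $\sum_{y\in J}g(y)\le je^\epsilon/(e^\epsilon+j-1)$. The left side of (11) is therefore at most
$$j-c\,\frac{j(j-1)}{e^\epsilon+j-1}.$$
This is at most one, because $c\ge(e^\epsilon+j-1)/j$ for $j\ge2$.

Apply (11) to $W^x$. Predict each label with probability equal to its term in (11), and assign the remaining probability arbitrarily. When the true label is $y$, the error probability is at most $c\,(1-g_{x,W^x}(y))$. By Theorem 5, the test error is at most $c\,(\alpha+\eta)$. ∎

**Proof of Theorem 8.** By the definition of $\Psi_\theta$,
$$\ln\frac{h_\theta(y\mid x)}{q(y\mid x)}\ge\theta g_{x,W^x}(y)-\Psi_\theta(x).$$
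Taking expectations and applying Theorem 5 proves the inequality.

For exactness, let $W(x)$ attain the maximum defining $\Psi_\theta(x)$. The objective is convex on a fixed polytope, so we may choose the first maximizing vertex, which is a measurable choice. Draw labels from
$$p(y\mid x)=q(y\mid x)\exp\big(\theta g_{x,W(x)}(y)-\Psi_\theta(x)\big),$$
and let the pipeline apply $W(x)$ independently to each record. The largest possible gain is attained by $h=p$, and equals
$$\mathbb E\,\mathrm{KL}\big(p(\cdot\mid X)\,\|\,q(\cdot\mid X)\big)=\theta\,\mathbb ES-\mathbb E\,\Psi_\theta(X).\qquad∎$$

## Appendix C. Counterexamples and lower bounds

**Proof of Proposition 4.** Let $X$ be uniform on $\{1,\dots,n\}$, and let $Y=f(X)$ for a uniformly random binary function $f$. The proxy predicts $f(x)$ if $x$ occurs in its sample, and is uniform otherwise. This is the posterior distribution, so it minimizes expected log-loss.

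The mechanism releases each label unchanged with probability $\sigma$, and flipped otherwise. Fix an odd integer $r$. Call a training record *eligible* if its feature occurs exactly $r$ times in $D$ and never in the proxy's sample. The probability of eligibility tends to $\kappa=e^{-2}/(r-1)!$.

For an eligible record, the attacker takes the majority of the $r$ released labels with that feature. This majority is wrong with some probability $\zeta_r$ satisfying
$$0<\zeta_r\le e^{-2r(\sigma-1/2)^2}.$$
The attacker guesses $b_i=1$ if the shown label differs from the majority. In all other cases it abstains.

An eligible record yields a correct guess with probability $\frac14$, and an incorrect guess with probability $\zeta_r/2$. Changing one of the $O(n)$ independent variables in the experiment changes $n_+$ and $n_-$ by $O(r)$. By the Efron–Stein inequality, both have variance $O(nr^2)$. Therefore
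$$n_+/n\to\kappa/4\qquad\text{and}\qquad n_-/n\to\kappa\zeta_r/2$$
in probability. The ratio $1/(2\zeta_r)$ exceeds $K$ for large $r$. ∎

**Proof of Theorem 9.** Draw $F\colon\mathcal X\to\{0,1,*\}$ with independent values. Each value is $*$ with probability $2e_*$, and a uniform bit otherwise. Define a distribution and a mechanism as follows.

- If $F(x)$ is a bit, the label is $F(x)$, and the mechanism reports $F(x)$ without reading the label.
- If $F(x)=*$, the label is uniform, and the mechanism flips it with probability $1/(1+e^\epsilon)$.

For every $F$, this mechanism is $(\epsilon,0)$-Label DP. The Bayes error is half the fraction of stars. For large $\mathcal X$, it is at least $e_*-\zeta$ except with probability $\zeta/2$. The auditor thus reports more than $\epsilon$ with probability at most $\gamma+\zeta/2$.

Now condition on all $n+N$ features being distinct, and average over $F$. The labels are independent uniform bits. Each report is wrong independently, with probability $2e_*/(1+e^\epsilon)=\alpha$ whatever the label. This is the law in the theorem, under the same conditioning. Features collide with probability at most $(n+N)^2/|\mathcal X|$, which is below $\zeta/2$ for large $\mathcal X$. ∎

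**Proof of Proposition 10.** Let the features be uniform on a large finite set, and let $Y=f(X)$ for a uniformly random binary function $f$. Put $p=4\gamma\le\frac12$.

On any dataset, let $E=\{i:y_i\ne f(x_i)\}$. The pipeline outputs $(f(x_i))_{i\le n}$ with probability $pe^{-\epsilon|E|}$, which we call a *release*. Otherwise it outputs all zeros. Changing one label changes the release probability by a factor $e^{\pm\epsilon}$. It changes the complementary probability by a factor of at most
$$\frac{1-pe^{-\epsilon}}{1-p}\le2-e^{-\epsilon}\le e^\epsilon.$$
So the pipeline is $(\epsilon,0)$-Label DP.

The observed run is a release with probability $4\gamma$, independently of $f$, and then $\alpha=0$. Conditioned on a release, the learner must have test error at most $\frac1{10}$ with probability at least $\frac34$. Its conditional expected error is therefore at most $0.35$.

For large $\mathcal X$, we may also condition on the $N$ query features being distinct from each other and from all the labeled features. The expected error remains at most $\frac38$. The query labels are now uniform bits, independent of the learner's initial view. By Fano's inequality, the learner must acquire at least $N(1-H_2(3/8))\ge N/25$ bits of information about them, where $H_2$ is the binary entropy.

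Given its input, the answer of any run is determined by whether it is a release and, if so, by $E$. The first item has entropy at most $H_2(p)$. The set $E$ can be written with $|E|+1$ symbols from an alphabet of size $n+1$. Since
$$p\,(|E|+1)\,e^{-\epsilon|E|}\le p\,(1+1/\epsilon),$$
each answer has entropy at most
$$H_2(p)+p\,(1+1/\epsilon)\log_2(n+1)$$
given the preceding transcript. The chain rule for mutual information, with $p=4\gamma$, gives the stated number of runs. ∎
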